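\documentclass[11pt,letterpaper]{article}
\usepackage[margin=24.5mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Distributed $(\Delta+1)$-Coloring in Graphs\\ with a Forbidden Induced Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \LOCAL model, an $n$-node graph of maximum degree $\Delta$ can be colored with $\Delta+1$ colors in $O(\sqrt{\Delta}+\log^* n)$ deterministic rounds. Fuchs and Kuhn showed that the dependency on $\Delta$ drops to quasipolylogarithmic if the neighborhood independence is bounded, that is, if a fixed star is forbidden as an induced subgraph. We show that the star can be replaced by an arbitrary forest, and that the dependency is polylogarithmic with an exponent that does not depend on the forest. For every fixed forest $F$ and every fixed $\eta>0$, graphs without an induced copy of $F$ can be $(\Delta+1)$-colored deterministically in $O(\log^{5+\eta}\Delta+\log^* n)$ rounds.

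If the nodes know a bound $a$ on the degeneracy, the same graphs can be colored with $O(a\log^{3+\eta}\Delta)$ colors in $O(\log\log\Delta+\log^* n)$ rounds, and with $O(a)$ colors in $\poly\log\Delta+O(\log^* n)$ rounds. Together with Linial's lower bound for trees, this gives a dichotomy: a hereditary graph class admits an $O(a)$-coloring algorithm with $f(\Delta)+O(\log^* n)$ rounds, for some function $f$, if and only if it excludes a forest. All hidden constants depend on $F$ and $\eta$, and the algorithms use unbounded messages and local computation.
\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

In the \LOCAL model~\cite{Lin92}, the nodes of an $n$-node graph $G=(V,E)$ have distinct identifiers from $[N]=\{1,\dots,N\}$, where $N=\poly(n)$. They communicate with their neighbors in synchronous rounds, with no limit on message size or local computation. One of the basic tasks in this model is to color $G$ properly with $\Delta+1$ colors, where $\Delta$ is the maximum degree. In the more general $(\mathit{degree}+1)$-list coloring problem, each node $v$ has to pick its color from a list $L_v\subseteq[C]$ of size at least $\deg(v)+1$.

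As a function of $n$, the deterministic complexity of $(\Delta+1)$-coloring is $\tilde O(\log^{5/3}n)$~\cite{GG24}. We study the dependency on $\Delta$ when the dependency on $n$ is kept at the optimal $O(\log^* n)$~\cite{Lin92}. Here, a sequence of papers~\cite{Bar16,FHK16,BEG18,MT20} recently led to an upper bound of $O(\sqrt\Delta+\log^* n)$~\cite{FK26}. In the other direction, Balliu et al.~\cite{BBD26} ruled out $o(\log\Delta/\log\log\Delta)+O(\log^* n)$ rounds, even on trees.

Much better bounds are known if the \emph{neighborhood independence} $\theta$ is constant, that is, if $G$ has no induced star $K_{1,\theta+1}$. Barenboim and Elkin~\cite{BE11} brought this parameter to distributed coloring, and Kuhn~\cite{Kuh20} obtained $2^{O(\sqrt{\log\Delta})}+O(\log^* n)$ rounds. Our starting point is the work of Fuchs and Kuhn~\cite{FK25}, who improved this to
\[
(\log\Delta)^{O(\log\log\Delta/\log\log\log\Delta)}+O(\log^* n)
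\]
and asked whether a polylogarithmic bound is possible. For $(2\Delta-1)$-edge coloring, which is the case of line graphs, $O(\log^{12}\Delta+\log^* n)$ rounds suffice~\cite{BBKO22}. However, it is shown in~\cite{FK25} that the splitting step behind this result does not extend to hypergraphs of rank $3$.

These results raise the question of \textbf{which forbidden induced subgraphs make coloring fast}. Forbidding a graph that contains a cycle leaves all trees in the class, and with them the hard instances of~\cite{Lin92,BBD26}. The remaining candidates are the forests. The methods of~\cite{BE11,Kuh20,FK25} are tied to stars, since they use that a color class of small outdegree also has small maximum degree. This is false as soon as large induced stars are allowed. Our main result is that every forest works nevertheless. We call a graph \emph{$F$-free} if it has no induced subgraph isomorphic to $F$.

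\begin{theorem}\label{thm:main}
Fix a forest $F$ and a constant $\eta>0$. There is a deterministic \LOCAL algorithm that solves $(\mathit{degree}+1)$-list coloring with colors from $[C]$ in $F$-free graphs in
\[
O\big(\log^{4+\eta}\Delta\cdot\log C+\log^* n\big)
\]
rounds. In particular, $F$-free graphs can be $(\Delta+1)$-colored in $O(\log^{5+\eta}\Delta+\log^* n)$ rounds.
\end{theorem}

Throughout the paper, hidden constants may depend on $F$ and $\eta$, the nodes know $F$, $N$, $\Delta$ and $C$, and $\log x$ stands for $\max\{1,\log_2x\}$. When $F$ is a star, Theorem~\ref{thm:main} answers the question of~\cite{FK25} for constant $\theta$, and it also lowers the exponent of~\cite{BBKO22}. For an arbitrary forest, we are not aware of an earlier bound below the one for general graphs. The classes in question are much richer than those of bounded neighborhood independence. For example, let $F$ be $K_{1,3}$ with every edge subdivided once. Then the $F$-free graphs include all interval graphs, as well as all graphs that arise from line graphs by replacing the nodes with independent sets of arbitrary sizes.

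If $\theta$ is constant, then $\Omega(\Delta)$ colors are always needed. This is no longer so for $F$-free graphs, and it is natural to ask for fewer colors. Recall that a graph has \emph{degeneracy} at most $a$ if each of its nonempty subgraphs has a node of degree at most $a$. The degeneracy equals the arboricity up to a factor of $2$.

\begin{theorem}\label{thm:sparse}
Fix a forest $F$ and a constant $\eta>0$. Let $G$ be $F$-free with degeneracy at most $a$, where $1\le a\le\Delta$ is known to the nodes. Then $G$ can be colored deterministically in the \LOCAL model
\begin{enumerate}
\item[(i)] with $O(a\log^{3+\eta}\Delta)$ colors in $O(\log\log\Delta+\log^* n)$ rounds, and
\item[(ii)] with $O(a)$ colors in $O(\log\Delta\cdot\log^{5+\eta}a+\log^* n)$ rounds.
\end{enumerate}
\end{theorem}

For comparison with part (i), the algorithm of~\cite{BE11} for constant $\theta$ uses $\Delta^{1+\eta}$ colors and $\tilde O(\log\Delta)+O(\log^* n)$ rounds. Part (ii) determines exactly where colorings in terms of the degeneracy can be computed locally. A graph class is \emph{hereditary} if it is closed under taking induced subgraphs.

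\begin{corollary}\label{cor:dichotomy}
Let $\mathcal H$ be a hereditary graph class. If some forest is not in $\mathcal H$, then the graphs in $\mathcal H$ with a known degeneracy bound $a$ can be colored deterministically with $O(a)$ colors in $\poly\log\Delta+O(\log^* n)$ rounds. Otherwise, there are no functions $f$ and $g$ such that these graphs can be colored deterministically with $g(a)$ colors in $f(\Delta)+o(\log n)$ rounds.
\end{corollary}

\paragraph{Further related work.}
Forest-free graphs are the subject of the conjecture of Gy\'arf\'as~\cite{Gya75} and Sumner~\cite{Sum81} that their chromatic number is bounded in terms of their clique number; see~\cite{BB26} for recent work. We do not use any result on this conjecture. Closer to our arguments are theorems that find dense parts in such graphs. Kierstead and Penrice~\cite{KP94} showed that $F$-free graphs of large degeneracy contain large complete bipartite subgraphs. Hunter, Milojevi\'c, Sudakov and Tomon~\cite{HMST25} find a small dense subgraph in every graph that has no induced $C_4$-free subgraph of large average degree. These results find a dense part of $G$ itself. We need a small dense part of an arbitrary, possibly very sparse, subgraph of $G$.

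The outer layer of our algorithm is taken from earlier work. Choosing a small candidate set that meets the list goes back to Barenboim~\cite{Bar16}. Halving the uncolored degree is due to Fraigniaud, Heinrich and Kosowski~\cite{FHK16}, and hashing the color space in each halving stage is due to Fuchs and Kuhn~\cite{FK26}. The peeling procedure in Section~\ref{sec:sparse} is the one of Barenboim and Elkin~\cite{BE10}. Our main technical contributions are three structural statements about $F$-free graphs: Theorems~\ref{thm:cluster} and~\ref{thm:small} and Lemma~\ref{lem:peel}.

\subsection{Organization of the paper}
Section~\ref{sec:overview} explains the approach and proves two short lemmas. Theorem~\ref{thm:cluster} is proven in Section~\ref{sec:cluster} and Theorem~\ref{thm:small} in Section~\ref{sec:small}. In Section~\ref{sec:coloring}, we combine them to obtain Theorem~\ref{thm:main} and Theorem~\ref{thm:sparse}(i). Section~\ref{sec:sparse} proves Theorem~\ref{thm:sparse}(ii) and Corollary~\ref{cor:dichotomy}.

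\section{Technical Overview}\label{sec:overview}

Every forest is an induced subgraph of a tree. We therefore fix a tree $T$ with $t\geq3$ nodes, and from now on $G=(V,E)$ is a $T$-free graph with all degrees at most $\Delta$. Since $\Delta$ only serves as an upper bound, we may assume that it exceeds a sufficiently large constant. We write $u\simeq v$ if $u$ and $v$ are equal or adjacent in $G$.

Our algorithm does not split the color space recursively. Each node picks a polylogarithmic number of candidate colors in one step. We then have to show that the conflicts between the candidates can be resolved, and that this can be done locally. Both facts come from the following observation.

\subsection{Random Images of the Forbidden Tree}

\begin{lemma}\label{lem:close}
Assign a node $v_x\in V$ to every node $x$ of $T$ so that $v_x\simeq v_y$ for all edges $\{x,y\}$ of $T$. Then $v_x\simeq v_y$ also holds for some $x,y$ at distance at least $2$ in $T$.
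\end{lemma}
\begin{proof}
Suppose not. If $v_x=v_y$ for an edge $\{x,y\}$, then one of its ends, say $y$, has another neighbor $z$, because $t\ge3$. We get $v_x\simeq v_z$, which we excluded. Hence the assignment is injective, and its image is an induced copy of $T$.
\end{proof}

We apply the lemma to random assignments. Let $W$ be a nonzero, symmetric, nonnegative matrix over a finite set, with row sums $\pi(\cdot)$. The \emph{$T$-walk} of $W$ maps a root of $T$ to a random element chosen proportionally to $\pi$. If a node is mapped to $u$, then each of its children is independently mapped to $v$ with probability $W(u,v)/\pi(u)$. Since $W$ is symmetric, the resulting distribution does not depend on the choice of the root.

\subsection{Fractional Clusterings}

In the line graph of a hypergraph of rank $r$, every edge lies in a clique that belongs to a node of the hypergraph, and every node lies in at most $r$ of these cliques. The first structural theorem provides a substitute for these cliques.

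\begin{theorem}\label{thm:cluster}
Let $\kappa:=2^{-11}t^{-8}$. For some $R=O(t\log\log\Delta)$, every node $v$ can deterministically compute in $O(R)$ rounds a function $\nu_v:V\to\R_{\geq0}$ that is supported within distance $R$ of $v$, such that
\[
\sum_{z\in V}\nu_v(z)\le1\quad\text{for all }v\in V,\qquad
\sum_{z\in V}\min\{\nu_u(z),\nu_v(z)\}\geq\kappa\quad\text{for all }\{u,v\}\in E.
\]
\end{theorem}

One can think of $\nu_v(z)$ as the extent to which $v$ belongs to a cluster led by $z$. To prove the theorem, we give each node a nonnegative vector of norm at most $1$ such that adjacent vectors have inner product at least $\rho$. A minimax argument over all possible local views shows that $t$ more rounds improve $\rho$ to $\sqrt\rho/(4t^2)$.

\subsection{Resolving Conflicts by Voting}

Suppose that each node $v$ of a set $A\subseteq V$ holds a finite set $S_v$ of candidate colors. For $v\in U\subseteq A$, a color $x\in S_v$ is \emph{contested at $v$ in $U$} if $x\in S_u$ for some neighbor $u\in U$ of $v$.

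\begin{definition}
The sets $(S_v)_{v\in A}$ are \emph{$D$-peelable} if every nonempty $U\subseteq A$ contains a node at which fewer than $D$ colors are contested in $U$.
\end{definition}

Peelable sets can be made conflict-free by a sequential process. The clustering makes this process local.

\begin{lemma}\label{lem:vote}
Given the functions $\nu_v$ of Theorem~\ref{thm:cluster} and $D$-peelable sets $(S_v)_{v\in A}$, each node of $A$ can discard at most $2D/\kappa$ of its colors in $O(R)$ rounds so that the remaining sets of adjacent nodes are disjoint.
\end{lemma}
\begin{proof}
For $z\in V$ and $\tau>0$, define the cluster $U_{z,\tau}:=\{v\in A:\nu_v(z)>\tau\}$. In $O(R)$ rounds, $z$ learns its finitely many distinct clusters, with their edges and candidate sets. It empties each cluster by repeatedly removing a node $v$ at which fewer than $D$ colors are contested in what remains of the cluster. We say that the cluster \emph{vetoes} these colors at $v$. If two adjacent nodes of a cluster share a color, then this color is vetoed at the one that is removed first.

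Let $\omega_v(x)$ be the sum, over all $z$, of the Lebesgue measure of the set of $\tau$ for which $U_{z,\tau}$ vetoes $x$ at $v$. Node $v$ learns these values in $O(R)$ rounds and discards all $x$ with $\omega_v(x)\geq\kappa/2$. Since $\sum_x\omega_v(x)\le D\sum_z\nu_v(z)\le D$, it discards at most $2D/\kappa$ colors. For adjacent $u,v\in A$ and $x\in S_u\cap S_v$, we have
\[
\omega_u(x)+\omega_v(x)\geq\sum_z\min\{\nu_u(z),\nu_v(z)\}\geq\kappa ,
\]
so $u$ or $v$ discards $x$.
\end{proof}

\subsection{Small Dense Subgraphs}

We take the candidate sets from a lossless expander. This bounds the number of conflicts inside every \emph{small} set of nodes, where small means somewhat below the number of colors. Peelability, however, concerns sets of all sizes. The second structural theorem closes this gap.

\begin{theorem}\label{thm:small}
For every $\eta>0$, there is a constant $c=c(t,\eta)\ge1$ with the following property. Let $G$ have degeneracy at most $a$, where $1\le a\le\Delta$. Let $H$ be a directed multigraph on a nonempty set $U\subseteq V$ in which every arc joins two adjacent nodes of $G$ and every node has outdegree exactly $D\geq1$. Then some set $X\subseteq U$ of at most $c\,a\log^\eta\Delta$ nodes spans more than $D|X|/(c\log\Delta)$ arcs of $H$.
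\end{theorem}

If there is no such set, then $H$ carries a random walk that spreads out quickly. By Lemma~\ref{lem:close}, some power of this walk ends next to its starting point with constant probability. This gives a new walk on the edges of $G$ that spreads out about twice as fast. After $O(\log\log\Delta)$ repetitions, a single step reaches more nodes than the degeneracy allows.

Each repetition costs a factor $\poly(t)$ in the size of $X$, so this argument alone would give the size bound $a(\log\Delta)^{O(\log t)}$. To remove $t$ from the exponent, we use walks from very different generations on the edges of $T$. The resulting walk inherits the low cost of an early generation and the speed of a late one.

\section{Fractional Clustering Algorithm}\label{sec:cluster}

Let $\mathcal G$ be the finite set of all $T$-free graphs of maximum degree at most $\Delta$ whose nodes are identifiers from $[N]$. The \emph{$r$-view} of a node $v$ in a graph of $\mathcal G$ is the subgraph induced by the nodes within distance $r$ of $v$, with $v$ marked as its center. It can be learned in $r+1$ rounds. Two $r$-views are \emph{compatible} if they are the views of nodes $u\simeq v$ in some graph of $\mathcal G$. This is Linial's neighborhood graph~\cite{Lin92} with loops added. In this section, norms and inner products are Euclidean.

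\begin{definition}
An \emph{assignment} gives every $r$-view $X$ a vector $\xi_X\in\R_{\geq0}^N$ of norm at most $1$ that is supported on the nodes of $X$. It is an \emph{$(r,\rho)$-scheme} if $\langle\xi_X,\xi_Y\rangle\geq\rho$ for all compatible $X$ and $Y$.
\end{definition}

A scheme depends only on $T$, $\Delta$ and $N$, so it can be fixed in advance as part of the algorithm. The definition is a weak, locally computable form of Yu's property~A~\cite{Yu00}. The duality in the next proof is similar in spirit to the equivalence between property~A and operator norm localization~\cite{Sak14}.

\begin{lemma}\label{lem:boost}
If there is an $(r,\rho)$-scheme with $\rho>0$, then there is an $\big(r+t,\sqrt\rho/(4t^2)\big)$-scheme.
\end{lemma}
\begin{proof}
All views in this proof have radius $r+t$, and $\xi_X$ is the vector that the given scheme assigns to the truncation of $X$ to radius $r$. It suffices to find an assignment $\zeta$ such that
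\begin{equation}\label{eq:payoff}
\langle\zeta_X,\xi_Y\rangle+\langle\xi_X,\zeta_Y\rangle\geq\sqrt\rho/t^2
\end{equation}
for all compatible $X,Y$, because $(\xi+\zeta)/2$ is then the required scheme. The assignments form a compact convex set, and the left-hand side of~\eqref{eq:payoff} is linear in $\zeta$. By the minimax theorem, it is thus enough to satisfy~\eqref{eq:payoff} in expectation for any given distribution on compatible pairs $(X,Y)$. As~\eqref{eq:payoff} is symmetric in $X$ and $Y$, we may assume that the distribution is symmetric.

For every view $X$ of positive probability, let $m_X:=\E[\xi_Y\mid X]$. This vector is supported within distance $r+1$ of the center of $X$. Call $X$ \emph{large} if $\|m_X\|>\sqrt\rho/t$. Set $\zeta_X:=m_X/\|m_X\|$ if $X$ is large, and $\zeta_X:=0$ for all other views. The left-hand side of~\eqref{eq:payoff} then has expectation at least $2\Pr[X\text{ large}]\cdot\sqrt\rho/t$. It remains to show that $\Pr[X\text{ large}]\geq1/(2t)$.

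Let $(X_x)_{x\in V(T)}$ be the $T$-walk of our distribution, and let $v_x$ be the center of $X_x$. For a fixed outcome, take a graph $G_0\in\mathcal G$ in which the view of the root occurs. If a view agrees with $G_0$ up to radius $i\geq1$, then the center of any compatible view is equal or adjacent to its center in $G_0$, and that view agrees with $G_0$ up to radius $i-1$. Since $T$ has depth less than $t$, each $X_x$ agrees up to radius $r$ with the view of $v_x$ in $G_0$. Lemma~\ref{lem:close}, applied to $G_0$, now shows that in every outcome
\begin{equation}\label{eq:closing}
\langle\xi_{X_x},\xi_{X_y}\rangle\geq\rho\qquad\text{for some $x,y$ at distance at least $2$ in $T$.}
\end{equation}

Fix a pair $x,y$ at distance at least $2$. Let $x'$ and $y'$ be the neighbors of $x$ and $y$ on the path between them, where possibly $x'=y'$. Given the views of the inner nodes of this path, $X_x$ and $X_y$ are independent. The inner product in~\eqref{eq:closing} therefore has conditional expectation $\langle m_{X_{x'}},m_{X_{y'}}\rangle$. If neither $X_{x'}$ nor $X_{y'}$ is large, this is at most $\rho/t^2$, and by Markov's inequality, the inner product reaches $\rho$ with conditional probability at most $1/t^2$. A union bound over the nodes and the pairs of nodes of $T$ gives
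\[
1\le t\cdot\Pr[X\text{ large}]+\binom t2\frac1{t^2},
\]
and thus $\Pr[X\text{ large}]\geq1/(2t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
The indicator vector of the closed neighborhood, divided by $\sqrt{\Delta+1}$, is a $(1,1/(\Delta+1))$-scheme. Each application of Lemma~\ref{lem:boost} replaces the quantity $16t^4\rho$ by its square root. After $\lceil\log_2\log_2(\Delta+1)\rceil$ applications, this quantity is at least $1/2$. We thus have an $(R,\rho)$-scheme with $R=O(t\log\log\Delta)$ and $\rho=1/(32t^4)$.

Node $v$ learns its $R$-view, looks up its vector $\xi_v$, and sets $\nu_v(z):=\xi_v(z)^2$. For an edge $\{u,v\}$, the Cauchy--Schwarz inequality gives
\[
\rho^2\le\sum_z\min\{\nu_u(z),\nu_v(z)\}\cdot\sum_z\max\{\nu_u(z),\nu_v(z)\}\le2\sum_z\min\{\nu_u(z),\nu_v(z)\}.
\]
The theorem follows because $\rho^2/2=\kappa$.
\end{proof}

\section{Small Dense Subgraphs of Forest-Free Graphs}\label{sec:small}

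In this section, we prove Theorem~\ref{thm:small}. The constructions are only used in the analysis.

A \emph{chain} is a nonzero symmetric matrix $W:V\times V\to\R_{\geq0}$ with $W(u,v)=0$ unless $u\simeq v$. Its row sums are denoted by $\pi(v)$, and its \emph{support} is $\{v:\pi(v)>0\}$. We write $\pi(X)=\sum_{v\in X}\pi(v)$ and $W(X,X)=\sum_{u,v\in X}W(u,v)$. The transition matrix $P(u,v):=W(u,v)/\pi(u)$ acts on functions $f$ on the support, for which we use the norms
\[
\|f\|_{1,\pi}:=\sum_v\pi(v)|f(v)|,\qquad\|f\|_{2,\pi}:=\Big(\sum_v\pi(v)f(v)^2\Big)^{1/2}.
\]
We omit $\pi$ when it is clear. For a chain $W'$, we write $\pi'$ and $P'$, and similarly for other names. The matrix $P$ is self-adjoint and preserves $\|f\|_1$ for $f\geq0$. A matrix $Q$ with $0\le Q\le P$ entrywise increases neither norm.

\begin{definition}
A nonnegative matrix $Q$ is \emph{$(\eps,\delta)$-smoothing} with respect to $\pi$ if
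\[
\|Qf\|_{2,\pi}\le\eps\|f\|_{2,\pi}+\delta\|f\|_{1,\pi}\qquad\text{for all }f\geq0.
\]
A chain is $(\eps,\delta)$-smoothing if its transition matrix is. A chain $W'$ is \emph{$B$-subordinate} to $W$ if $\pi(v)/B\le\pi'(v)\le\pi(v)$ for all $v$ in the support of $W'$.
\end{definition}

Smoothing is an inequality of Nash type; see~\cite{DS96}. We need two simple facts about it. First, dividing a chain by $x>0$ turns $(\eps,\delta)$ into $(\eps,\sqrt x\,\delta)$. Second, a finite sum $W=\sum_iW_i$ of $(\eps,\delta)$-smoothing chains is $(\eps,\delta)$-smoothing. Indeed, $Pf=\sum_i(\pi_i/\pi)P_if$, so the inequalities of Jensen and Minkowski give
\[
\|Pf\|_{2,\pi}\le\Big(\sum_i\|P_if\|_{2,\pi_i}^2\Big)^{1/2}
\le\eps\Big(\sum_i\|f\|_{2,\pi_i}^2\Big)^{1/2}+\delta\sum_i\|f\|_{1,\pi_i}
=\eps\|f\|_{2,\pi}+\delta\|f\|_{1,\pi}.
\]
The first lemma follows by the usual level set argument.

\begin{lemma}\label{lem:nash}
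Let $W$ be a chain and $\lambda>0$. If $W(X,X)\le\gamma\pi(X)$ whenever $\pi(X)\le\lambda$, then $W$ is $(\sqrt{2\gamma},\sqrt{8/\lambda})$-smoothing.
\end{lemma}
\begin{proof}
Let $\pi(X)\le\lambda$, and let $h\geq0$ be supported on $X$. Integrating over the level sets of $h^2$ gives $\sum_{u,v}W(u,v)\min\{h(u),h(v)\}^2\le\gamma\|h\|_2^2$. The same sum with the maximum in place of the minimum is at most $2\|h\|_2^2$. By Cauchy--Schwarz, $\sum_{u,v}W(u,v)h(u)h(v)\le\sqrt{2\gamma}\,\|h\|_2^2$. The restriction of $P$ to $X\times X$ is self-adjoint and has nonnegative entries, so its operator norm is at most $\sqrt{2\gamma}$.

Now let $f\geq0$ with $\|f\|_1=1$, and let $X$ be the set on which $f$ or $Pf$ exceeds $2/\lambda$. Then $\pi(X)\le\lambda$, and the restrictions of $f$ and $Pf$ to the complement $X^c$ have $2$-norm at most $\sqrt{2/\lambda}$. Therefore,
\[
\|Pf\|_2\le\|\one_XP(\one_Xf)\|_2+\|P(\one_{X^c}f)\|_2+\|\one_{X^c}Pf\|_2\le\sqrt{2\gamma}\,\|f\|_2+2\sqrt{2/\lambda}.\qedhere
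\]
\end{proof}

\subsection{Squaring a Chain}

\begin{lemma}\label{lem:prune}
Let $W$ be a chain and $B\ge1$. Let $Q$ be a nonnegative matrix on its support, with row sums at most $1$, such that $\pi(u)Q(u,v)$ is symmetric and
\[
\sum_{(u,v):\,u\simeq v}\pi(u)Q(u,v)\geq\frac{2\pi(V)}B .
\]
Then there is a chain $W'$ that is $B$-subordinate to $W$, is supported on nonzero rows of $Q$, and is $(B^2\eps,B^2\delta)$-smoothing whenever $Q$ is $(\eps,\delta)$-smoothing with respect to $\pi$.
\end{lemma}
\begin{proof}
Start with the matrix that has entry $\pi(u)Q(u,v)$ if $u\simeq v$, and $0$ otherwise. As long as some node $v$ has row sum less than $\pi(v)/B$, delete its row and column. Such a deletion removes mass less than $2\pi(v)/B$, so not all the mass is removed. The remaining matrix $W'$ is a $B$-subordinate chain.

Let $f\geq0$ be a function on its support, extended by zero. We have $P'f\le BQf$ on this support, and hence $\|P'f\|_{2,\pi'}\le B\|Qf\|_{2,\pi}$. The claim follows since $\|f\|_{p,\pi}\le B\|f\|_{p,\pi'}$ for $p\in\{1,2\}$.
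\end{proof}

For the rest of the section, let $b:=t^4$.

\begin{lemma}\label{lem:square}
If a chain $W$ is both $(\eps,\delta)$-smoothing and $(\eps',\delta')$-smoothing, then some chain that is $t^2$-subordinate to $W$ is $\big(b\eps\eps',\,b(\delta+\eps\delta')\big)$-smoothing.
\end{lemma}
\begin{proof}
Consider the $T$-walk $(v_x)$ of $W$. By Lemma~\ref{lem:close}, there are $x,y$ at some distance $h\geq2$ in $T$ with $\Pr[v_x\simeq v_y]\geq2/t^2$. Thus Lemma~\ref{lem:prune} applies to $Q=P^h$ with $B=t^2$. For $f\geq0$, we have
\[
\|P^hf\|_2\le\|P^2f\|_2\le\eps\|Pf\|_2+\delta\|f\|_1\le\eps\eps'\|f\|_2+(\delta+\eps\delta')\|f\|_1.\qedhere
\]
\end{proof}

\subsection{Combining Different Generations}

Repeated squaring may produce chains that live on tiny parts of the graph. In order to combine different generations, we first spread each of them over a constant fraction of the measure.

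\begin{lemma}\label{lem:pack}
Let $W$ be an $(\eps,\delta)$-smoothing chain with $\eps\le(16b)^{-2}$, and let $j\geq1$ be an integer. Then there is an $\big(\eps^{2^{j-1}},16(2b)^j\delta\big)$-smoothing chain $W^*$ with $\pi^*(V)\geq\pi(V)/4$ such that $\pi/(4t^{2j})\le\pi^*\le2\pi$ on the support of $W^*$.
\end{lemma}
\begin{proof}
Start with $W^*=0$. Let $Z:=\{v:\pi^*(v)<\pi(v)\}$. If $\pi(V\setminus Z)\geq\pi(V)/4$, then $\pi^*(V)\geq\pi(V)/4$ and we stop. Otherwise, $W(Z,Z)\geq\pi(V)-2\pi(V\setminus Z)\geq\pi(V)/2$. Apply Lemma~\ref{lem:prune} with $B=4$ to the matrix that equals $P$ on $Z\times Z$ and is zero elsewhere. This gives a $4$-subordinate $(16\eps,16\delta)$-smoothing chain supported in $Z$.

Now apply Lemma~\ref{lem:square} to this chain $j$ times, each time with two equal parameter pairs. Since $16b\eps\le\sqrt\eps$, the first parameter stays below $1$ and ends at $(16b\eps)^{2^j}/b\le\eps^{2^{j-1}}$. The second parameter grows by a factor of at most $2b$ per step. The resulting chain is supported in $Z$ and is $4t^{2j}$-subordinate to $W$. Add it to $W^*$, update $Z$, and repeat.

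The bound $\pi^*\le2\pi$ is preserved. Every addition increases some $\pi^*(v)$ by at least $\pi(v)/(4t^{2j})>0$, so the process ends. The sum has the same smoothing parameters as its terms.
\end{proof}

\begin{lemma}\label{lem:speed}
For every $\alpha>0$, there are constants $\eps_0\in(0,1/2]$ and $\Lambda\geq2$, depending only on $t$ and $\alpha$, with the following property. If a chain $W$ is $(\eps,\delta)$-smoothing and $\eps\le\eps_0$, then for some $g\in[2,\Lambda]$, there is an $(\eps^g,g^\alpha\delta)$-smoothing chain that is $\Lambda$-subordinate to $W$.
\end{lemma}
\begin{proof}
Let $m:=8t^2$, $B:=2t^2m^2$ and $c_1:=\sqrt{2m}\,bB^4$. Choose integers $1=j_1<j_2<\dots<j_m$ that grow fast enough to satisfy
\begin{equation}\label{eq:gaps}
2^{\alpha(j_{i+1}-1)}\geq32c_1(2b)^{j_i}\qquad\text{for }1\le i<m.
\end{equation}
Set $\eps_0:=\min\{(16b)^{-2},1/c_1,(2b)^{-j_m}\}$ and $\Lambda:=8mBt^{2j_m+2}$. Let $W_i$ be the chain of Lemma~\ref{lem:pack} for $j=j_i$. It has parameters
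\[
\eps_i:=\eps^{2^{j_i-1}}\le\eps_0\qquad\text{and}\qquad\delta_i:=16(2b)^{j_i}\delta .
\]
Let $\bar W:=\sum_iW_i$ and $Q_i(u,v):=W_i(u,v)/\bar\pi(u)$, so that $\bar P=\sum_iQ_i$. Because $\pi_i\le\bar\pi$, we have $\|Q_if\|_{2,\bar\pi}\le\|P_if\|_{2,\pi_i}$, and $Q_i$ is $(\eps_i,\delta_i)$-smoothing with respect to $\bar\pi$.

Take the $T$-walk of $\bar W$. Independently give each edge of $T$ with image $(u,v)$ the label $i$ with probability $W_i(u,v)/\bar W(u,v)$. Consider two edges of $T$ with a common endpoint. Given that this endpoint is mapped to $v$, their labels are independent, and each equals $i$ with probability $\pi_i(v)/\bar\pi(v)\le2\pi(v)/\bar\pi(v)$. The two labels therefore coincide with probability at most
\[
\sum_{v:\,\bar\pi(v)>0}\frac{\bar\pi(v)}{\bar\pi(V)}\cdot\frac{2\pi(v)}{\bar\pi(v)}\le\frac{2\pi(V)}{m\pi(V)/4}=\frac1{t^2}.
\]
So with probability at least $1/2$, any two edges with a common endpoint have different labels. By Lemma~\ref{lem:close} and averaging, there are a path in $T$ of length $h\geq2$ and labels $i\neq i'$ for which the following event has probability at least $1/(t^2m^2)=2/B$: the first two edges of the path have labels $i$ and $i'$, and the images of its ends are equal or adjacent. Consequently, the matrix
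\[
Q:=\tfrac12\big(Q_iQ_{i'}\bar P^{h-2}+\bar P^{h-2}Q_{i'}Q_i\big)
\]
satisfies the assumptions of Lemma~\ref{lem:prune} for the chain $\bar W$.

None of the factors in these products increases either norm. Hence $Q$ is both $(\eps_i,\delta_i)$-smoothing and $(\eps_{i'},\delta_{i'})$-smoothing with respect to $\bar\pi$. From here on the two labels play the same role, so assume that $i<i'$. Apply Lemma~\ref{lem:prune}, then apply Lemma~\ref{lem:square} with the parameters that stem from $i$ as the first pair, and divide the result by $2m$. Since $\pi/(4t^{2j_m})\le\bar\pi\le2m\pi$ on the support of $\bar W$, we obtain a chain that is $\Lambda$-subordinate to $W$. It is
\[
\big(c_1\eps_i\eps_{i'},\ c_1(\delta_i+\eps_i\delta_{i'})\big)\text{-smoothing}.
\]
The choice of $\eps_0$ gives $c_1\eps_i\le1$ and $\eps_i\delta_{i'}\le\delta_i$. Let $g:=2^{j_{i'}-1}\in[2,\Lambda]$. The first parameter is at most $\eps_{i'}=\eps^g$. The second is at most $2c_1\delta_i$, which is at most $g^\alpha\delta$ by~\eqref{eq:gaps}.
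\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}

Take $\eps_0$ and $\Lambda$ from Lemma~\ref{lem:speed} with $\alpha=\eta/2$. Let $\ell:=\lceil\log_2\Delta\rceil+2$ and $d:=\eps_0^2D/(32\ell)$. Suppose that for some integer $s\geq1$,
\begin{equation}\label{eq:sparse}
\text{every set $X\subseteq U$ with $|X|\le2s$ spans at most $d|X|$ arcs of $H$.}
\end{equation}
We show that $s=O(a\log^\eta\Delta)$. This proves the theorem, because~\eqref{eq:sparse} then fails for the first integer $s$ above this bound.

\paragraph{Balancing the degrees.}
All indegrees of $H$ are at most $\Delta D$, and the nodes of indegree less than $D/2$ receive less than half of the $D|U|$ arcs. Hence there is an $M\in\{D,2D,\dots,2^{\ell-1}D\}$ with the following property. If $Y$ is the set of nodes with indegree in $[M/2,M)$ and $E'$ is the set of arcs that enter these nodes, then $|E'|\geq D|U|/(2\ell)$. Note that also $|E'|\geq M|Y|/2$ and $M\le4\Delta D$.

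Regard $(U,E')$ as an undirected multigraph. Repeatedly delete a node in $Y$ of current degree less than $M/4$, or a node outside $Y$ of current degree less than $D/(4\ell)$. Fewer than $M|Y|/4+D|U|/(4\ell)\le|E'|$ edges are deleted. In the remaining multigraph $H'$, every edge has an endpoint in $Y$, and all degrees are at most $M+D\le2M$. Let $W(u,v)$ be the number of edges of $H'$ between $u$ and $v$, divided by $2M$. On the support of this chain,
\[
\frac1{32\ell\Delta}\le\frac D{8\ell M}\le\pi(v)\le1,\qquad\text{and}\qquad\pi(v)\geq\frac18\quad\text{if }v\in Y.
\]

\paragraph{The chain is smoothing.}
Let $X$ be a subset of the support with $\pi(X)\le s/8$. Then $y:=|X\cap Y|\le s$. If $y=0$, then $X$ spans no edge of $H'$. Otherwise, split $X\setminus Y$ into at most $|X|/y$ parts of size at most $y$, using one empty part if $X\subseteq Y$. Every edge inside $X$ lies in the union of $X\cap Y$ with one of the parts. By~\eqref{eq:sparse}, each such union spans at most $2dy$ edges, so $X$ spans at most $2d|X|$ edges. Thus
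\[
W(X,X)\le\frac{2d|X|}M\le\frac{16d\ell}D\,\pi(X)=\frac{\eps_0^2}2\,\pi(X).
\]
By Lemma~\ref{lem:nash}, the chain $W$ is $(\eps_0,8/\sqrt s)$-smoothing.

\paragraph{Comparison with the degeneracy.}
Let $c_2$ be a large constant. Apply Lemma~\ref{lem:speed} repeatedly until the product $\bar g$ of the values $g$ reaches $c_2\log\Delta$. Then $\bar g\le\Lambda c_2\log\Delta$, and the lemma has been applied at most $\log_2\bar g$ times. The final chain $W'$ is $(2^{-\bar g},8\bar g^{\eta/2}/\sqrt s)$-smoothing. On its support, we have $1/\Gamma\le\pi'\le1$, where $\Gamma:=32\ell\Delta\,\bar g^{\log_2\Lambda}$.

Some node $v$ of this support has at most $a$ neighbors in it. Let $f:=\one_{\{v\}}/\pi'(v)$. In the norms of $W'$, we have $\|P'f\|_1=\|f\|_1=1$ and $\|f\|_2\le\sqrt\Gamma$. Moreover, $P'f$ is supported on a set of measure at most $a+1$. By Cauchy--Schwarz,
\[
\frac1{\sqrt{a+1}}\le\|P'f\|_2\le2^{-\bar g}\sqrt\Gamma+\frac{8\bar g^{\eta/2}}{\sqrt s}.
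\]
As $a\le\Delta$ and $\bar g\geq c_2\log\Delta$, we can choose $c_2$, depending only on $\Lambda$, so that the first term on the right is at most $1/(2\sqrt{a+1})$. It follows that $s\le256(a+1)\bar g^\eta=O(a\log^\eta\Delta)$.\qed

\section{Analysis of the List Coloring Algorithm}\label{sec:coloring}

We first run Linial's algorithm~\cite{Lin92} on $G^2$. In $O(\log^* n)$ rounds, it gives a coloring $\phi:V\to[q]$ with $q=O(\Delta^4)$ in which any two nodes at distance at most $2$ have different colors. This is the only step whose round complexity depends on $n$. We also compute the functions $\nu_v$ of Theorem~\ref{thm:cluster}.

\subsection{Dense Lists}

The candidate sets come from a standard random construction of lossless expanders.

\begin{lemma}\label{lem:family}
Let $s,d,k,p$ be positive integers with $2^d\geq4qp$, $k\geq32d$ and $p\geq6k^2s/d$. There are sets $S_\iota\subseteq[p]$ of size at most $k$, indexed by $\iota\in[q]\times[p]$, with the following properties.
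\begin{enumerate}
\item[(a)] Every set $I$ of at most $s$ indices satisfies $|\bigcup_{\iota\in I}S_\iota|\geq(k-d)|I|$.
\item[(b)] For every $i\in[q]$ and every $L\subseteq[p]$ with $|L|\geq p/4$, there is a $j\in[p]$ with $|S_{(i,j)}\cap L|\geq k/8-d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Form each set from $k$ independent uniform draws from $[p]$. Fix a set of $y\le s$ indices and reveal their $ky$ draws one by one. Each draw repeats an earlier one with conditional probability at most $ks/p$. The probability of at least $dy$ repetitions is therefore at most
\[
\binom{ky}{dy}\Big(\frac{ks}p\Big)^{dy}\le\Big(\frac{ek^2s}{dp}\Big)^{dy}\le2^{-dy}.
\]
Hence (a) fails with probability at most $\sum_{y\geq1}(qp2^{-d})^y\le1/3$.

For fixed $L$ and $\iota$, a Chernoff bound shows that fewer than $k/8$ draws land in $L$ with probability at most $e^{-k/32}\le2^{-d}$. The probability that for some $i$ and $L$ this happens for all $j$ is at most $q2^p2^{-dp}\le1/2$. If neither failure occurs, then (b) holds as well, because by (a) each set has at most $d$ repeated draws.
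\end{proof}

\begin{lemma}\label{lem:dense}
For every $\eta>0$, there is a positive integer $\sigma=O(\log^{3+\eta}\Delta)$ with the following property. Let $A\subseteq V$ induce a graph of degeneracy at most $a$, where $1\le a\le\Delta$, and let $p$ be an integer with $\sigma a\le p\le\Delta^2$. Suppose that the nodes know $a$ and $p$, and that every $v\in A$ has a list $L_v\subseteq[p]$ with $|L_v|\geq p/4$. Given $\phi$ and the functions $\nu_v$, the graph $G[A]$ can be colored from these lists in $O(\log\log\Delta)$ rounds.
\end{lemma}
\begin{proof}
With $c$ from Theorem~\ref{thm:small}, set
\[
d:=\lceil\log_2(4q\Delta^2)\rceil,\qquad D:=\lceil2cd\log\Delta\rceil,\qquad k:=\lceil32D/\kappa\rceil,\qquad s:=\lceil ca\log^\eta\Delta\rceil.
\]
Then $6k^2s/d=O(a\log^{3+\eta}\Delta)$, so Lemma~\ref{lem:family} applies for a suitable $\sigma$. Each $v\in A$ chooses an index $\iota=(\phi(v),j)$ with $|S_\iota\cap L_v|\geq k/8-d>2D/\kappa$ and sets $S_v:=S_\iota$. We show that these sets are $D$-peelable. After applying Lemma~\ref{lem:vote}, every node then still has a candidate in its list, and it can output any such candidate.

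Suppose that in some nonempty $U\subseteq A$, at least $D$ colors are contested at every node. For each $v\in U$, select $D$ of these colors, and for each of them draw an arc from $v$ to a neighbor in $U$ that also holds it. By Theorem~\ref{thm:small}, applied to $G[A]$, some set $X\subseteq U$ with $|X|\le s$ spans more than $2d|X|$ arcs. So there are more than $2d|X|$ pairs $(v,x)$ such that $x$ is contested at $v$ in $X$.

We count these pairs in a second way. Let $m_\iota$ be the number of nodes of $X$ that chose index $\iota$. For a color $x$ that is held in $X$, let $\iota_x$ maximize $m_\iota$ among the indices with $x\in S_\iota$. Let $n_x$ be the number of nodes of $X$ that hold $x$ and chose an index other than $\iota_x$. Adjacent nodes have different indices. So if $x$ is contested in $X$ at a node with index $\iota_x$, then this node is adjacent to one of those $n_x$ nodes. Since $\phi$ is a distance-$2$ coloring, each of them has at most one neighbor with index $\iota_x$. Hence $x$ is contested in $X$ at no more than $2n_x$ nodes. With $I_h:=\{\iota:m_\iota\geq h\}$, property (a) gives
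\[
\sum_xn_x=\sum_x\Big(\sum_{\iota:\,x\in S_\iota}m_\iota-\max_{\iota:\,x\in S_\iota}m_\iota\Big)
=\sum_{h\geq1}\Big(\sum_{\iota\in I_h}|S_\iota|-\Big|\bigcup_{\iota\in I_h}S_\iota\Big|\Big)\le d\sum_{h\geq1}|I_h|=d|X|.
\]
There are thus at most $2d|X|$ pairs, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(i)]
Apply Lemma~\ref{lem:dense} with $A=V$, $p=\sigma a$ and $L_v=[p]$. We have $p\le\Delta^2$ because $\Delta$ is sufficiently large.
\end{proof}

\subsection{General Lists}

The step from Lemma~\ref{lem:dense} to arbitrary lists follows~\cite{FK26}. We include it for completeness. It uses the following known arbdefective coloring algorithm.

\begin{lemma}[\cite{BEG18,MT20}; see also~\cite{FK26}]\label{lem:arb}
Consider a graph of maximum degree at most $\Delta'$ with a proper $q$-coloring, and an integer $0\le\beta\le\Delta'$. In $O(\Delta'/(\beta+1)+\log^* q)$ deterministic rounds, its nodes can be partitioned into $O(\Delta'/(\beta+1))$ parts, each of which induces a graph that has an orientation of outdegree at most $\beta$.
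\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $p\ge1$, there are $\lceil\log_2C\rceil+1$ hash functions $[C]\to[p]$ such that every set of $p$ colors has at least $p/4$ distinct images under one of them. Indeed, a random function fails for a fixed set with probability at most $2^p4^{-p}=2^{-p}$, and there are at most $C^p$ sets. We fix such functions for each $p$.

We maintain a partial coloring, and every uncolored node removes the colors of its colored neighbors from its list. A list always stays larger than the number of uncolored neighbors. The algorithm works in stages. At the start of a stage, let $\Delta'\geq1$ be the current bound on the degree of the uncolored subgraph. Set $p:=\lceil\Delta'/2\rceil$ and $\beta:=\lfloor p/(2\sigma)\rfloor$. Lemma~\ref{lem:arb} partitions the uncolored nodes into $O(\sigma)$ parts in $O(\sigma)$ rounds. If $\beta=0$, the parts are independent sets. We then color them greedily one after the other and stop.

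Otherwise, each part has degeneracy at most $a:=2\beta$, and $\sigma a\le p$. We go through the parts, and for each part we go through the hash functions $h$. Let $A$ be the set of uncolored nodes of the part whose current list $L_v$ satisfies $|h(L_v)|\geq p/4$. We color $G[A]$ from the lists $h(L_v)$ by Lemma~\ref{lem:dense}, and each $v\in A$ takes a preimage of its value in $L_v$. The partial coloring remains proper.

Suppose that a node is uncolored after the stage and still has at least $p$ colors. Some $h$ maps its final list to at least $p/4$ values. As lists only shrink, the node would have been colored when $h$ was used for its part. So every uncolored node has fewer than $p$ colors left, and therefore fewer than $\Delta'/2$ uncolored neighbors. We continue with the bound $\lfloor\Delta'/2\rfloor$.

There are $O(\log\Delta)$ stages of $O(\sigma\log C\log\log\Delta)$ rounds each. If we use Lemma~\ref{lem:dense} with $\eta/2$ in place of $\eta$, the total is $O(\log^{4+\eta}\Delta\cdot\log C)$ rounds once $\phi$ is known.
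\end{proof}

\section{Coloring with $O(a)$ Colors}\label{sec:sparse}

In general graphs, and already in trees, repeatedly removing all nodes of degree $O(a)$ can take $\Theta(\log n)$ steps~\cite{BE10}. We show that $O(t\log\Delta)$ steps are enough in $T$-free graphs.

\begin{lemma}\label{lem:peel}
Let $G$ have degeneracy at most $a$, where $a\ge1$, and let $B:=4t^2$ and $J:=\lceil\log_2(\Delta+1)\rceil$. Set $V_0:=V$, and let $V_{i+1}$ be the set of nodes of $V_i$ that have more than $(2B+1)a$ neighbors in $V_i$. Then $V_{tJ}=\emptyset$.
\end{lemma}
\begin{proof}
Fix an orientation of $G$ with outdegree at most $a$. A \emph{state} is a pair $(v,i)$ with $0\le i\le tJ$ and $v\in V_i$, and $i$ is its \emph{level}. Define a matrix $Q$ on the states. Its entry from $(v,i)$ to $(u,i-1)$ is $1/(2Ba)$ if there is an edge oriented from $u$ to $v$, and all other entries are $0$. Rows of positive level have sum at least $1$, and all columns have sum at most $1/(2B)$. The entries of $Q^j$ are thus at most $(2B)^{-j}/a$. Let
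\[
K:=\sum_{j\geq1}\frac{B^{j-1}}{j^2}\,Q^j .
\]
We have $\sum_{j_1+j_2=j}j^2/(j_1j_2)^2=\sum_{j_1+j_2=j}(1/j_1+1/j_2)^2\le4\sum_{i\geq1}i^{-2}<7$, which gives $K^2\le(7/B)K$ entrywise. Therefore,
\begin{equation}\label{eq:K}
K\big((v,i),(u,i-j)\big)\le\frac{2^{-j}}{Ba},\qquad\text{and}\qquad K^h\le\frac7B\,K\quad\text{for all }h\geq2.
\end{equation}

For a state $z=(v,i)$ with $i\geq1$, let $N_l(z)$ be the set of states $(u,i')$ with $u\simeq v$ and $i'\le l$. Let $l(z)$ be the smallest $l$ for which row $z$ of $K$ has mass at least $1$ on $N_l(z)$. Since $K\geq Q$, this value exists and is less than $i$. Let $\mu_z$ be this row restricted to $N_{l(z)}(z)$ and normalized to a probability distribution. Then $\mu_z\le K(z,\cdot)$, and $\mu_z$ is supported on levels below $i$.

Suppose that $V_{tJ}\neq\emptyset$. Root $T$ and give the root a state of level $tJ$. Whenever a node of $T$ has a state $z$ of positive level, its children receive independent states from $\mu_z$. If $x$ receives a state, let $v_x$ be its first component. We define one bad event for each pair of nodes $x,y$ of $T$. It can only occur if both receive a state.
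\begin{itemize}
\item If $y$ is a child of $x$, the event is that the level drops by more than $J$ from $x$ to $y$. By~\eqref{eq:K}, this has probability at most $(\Delta+1)2^{-J}/(Ba)\le1/B$.
\item If $y$ is a descendant of $x$ at distance $h\geq2$, the event is $v_x\simeq v_y$. Condition on the state $z$ of $x$. The level of $y$ is less than $l(z)$, so the event requires the state of $y$ to lie in $N_{l(z)-1}(z)$. By the minimality of $l(z)$, row $z$ of $K$ has mass less than $1$ on this set. The distribution of the state of $y$ is at most $K^h(z,\cdot)$. By~\eqref{eq:K}, the probability is at most $7/B$.
\item If neither node is an ancestor of the other, the event is again $v_x\simeq v_y$. Given the states of their parents, $v_x$ and $v_y$ are independent. By~\eqref{eq:K}, each of them takes any fixed value with probability at most $1/(Ba)$. The event requires that they are equal or that one is an outneighbor of the other. This has probability at most $(2a+1)/(Ba)\le3/B$.
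\end{itemize}
Since $\binom t2\cdot7/B<1$, some outcome has no bad event. In this outcome, the level never reaches $0$, so every node of $T$ receives a state. The assignment $x\mapsto v_x$ then contradicts Lemma~\ref{lem:close}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(ii)]
Compute the $O(\log\Delta)$ layers $V_i\setminus V_{i+1}$ of Lemma~\ref{lem:peel} in $O(\log\Delta)$ rounds. Every node has at most $\Delta^*:=(8t^2+1)a$ neighbors in its own and in higher layers. We color the layers from the highest to the lowest with colors from $[\Delta^*+1]$. For each layer, this is a $(\mathit{degree}+1)$-list coloring instance in a $T$-free graph of maximum degree at most $\Delta^*$. The auxiliary distance-$2$ colorings of all layers are computed in parallel in $O(\log^* n)$ rounds. By the proof of Theorem~\ref{thm:main}, each layer then takes $O(\log^{5+\eta}a)$ rounds.
\end{proof}

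\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If a forest $F$ is not in $\mathcal H$, then all graphs in $\mathcal H$ are $F$-free and Theorem~\ref{thm:sparse}(ii) applies. Otherwise, $\mathcal H$ contains all trees, and these have degeneracy at most $1$. Linial~\cite{Lin92} proved that for every $k$, there is a constant $\Delta$ such that $k$-coloring trees of maximum degree $\Delta$ requires $\Omega(\log n)$ rounds. We apply this with $k=g(1)$.
\end{proof}

\section{Conclusions}

Excluding any fixed induced forest makes $(\Delta+1)$-coloring solvable in $\poly\log\Delta+O(\log^* n)$ rounds. For $O(a)$-coloring in hereditary classes, excluding a forest is also necessary. We do not prove such a converse for $(\Delta+1)$-coloring, as it would require a lower bound on trees that is stronger than the one of~\cite{BBD26}.

Several questions remain. Can $F$-free graphs be colored with $O(\Delta)$ colors in $o(\log\Delta/\log\log\Delta)+O(\log^* n)$ rounds? By~\cite{BBD26}, this would give a second dichotomy, and Theorem~\ref{thm:sparse}(i) misses it by a polylogarithmic factor in the number of colors. The bounds of Theorem~\ref{thm:cluster} and Lemma~\ref{lem:peel} are polynomial in $t$, but our constant in Theorem~\ref{thm:small} is not, so the question of~\cite{FK25} for $\theta=\poly\log\Delta$ is not answered here. Finally, our clustering comes from a minimax argument over all views. An explicit construction would be a first step towards a \CONGEST algorithm.

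\end{document}
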